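\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\bf Exact Maximal Inequalities and a Converse to the Method of Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\vp$ be a strictly convex, cumulant-like function. We consider all processes $X_t$ with an adapted clock $V_t$ such that $\exp(sX_t-\vp(s)V_t)$ is dominated by a super-martingale starting from one, for each positive $s$ in the domain of $\vp$. We show that the worst-case probability of entering a Borel set, when less than one, equals the best bound obtainable by mixing these exponentials. All mixture bounds are sharp if and only if $\vp^{-1}$ is a Bernstein function, which covers the Gaussian, Bernoulli, Poisson, exponential and gamma cases. The unimprovable boundaries are then exactly the mixture boundaries. For predictable clocks, all mixture bounds are sharp if and only if $\vp$ is the exponent of a L\'evy process without positive jumps. Finally, if Brownian motion crosses a positive continuous boundary with probability less than one, that probability is a valid bound for all sub-Gaussian martingales with predictable clocks if and only if the boundary is a mixture boundary.
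\end{abstract}

\section{Introduction}

A bound on the moment generating functions of the increments of a process controls its whole path. For a deterministic clock $V_t$, Chen \cite[Theorem 6]{Chen} used the super-martingales $\exp(sX_t-\vp(s)V_t)$ to extend the inequalities of Chernoff, Hoeffding, Bennett and Bernstein to the crossing of straight lines. He also proved that these line-crossing bounds are equalities for continuous processes whose increments have exactly the prescribed generating function \cite[Theorem 7]{Chen}. Such a process has independent increments and is therefore Gaussian, so this equality theorem applies only to quadratic $\vp$.

Curved boundaries are usually obtained by integrating over $s$. This is the method of mixtures of Ville \cite{Ville} and of Robbins and Siegmund \cite{RS}. It was carried over to random clocks by de la Pe\~na, Klass and Lai \cite{DKL}, and by Howard, Ramdas, McAuliffe and Sekhon \cite{H20,H21}, whose class of processes we adopt. Chen's two theorems suggest three questions. Does the hypothesis imply any maximal inequality that mixtures miss? For which $\vp$ is there an equality theorem? For which boundaries is Brownian motion the worst case?

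We prove that, for adapted clocks, mixtures miss nothing. An equality theorem holds for all mixtures exactly when $\vp^{-1}$ is a Bernstein function, and one process then attains all the bounds simultaneously. For predictable clocks, the criterion is that $\vp$ be the exponent of a L\'evy process without positive jumps. For sub-Gaussian martingales with predictable clocks, and positive continuous boundaries that Brownian motion may avoid, Brownian motion is the worst case only for the boundaries of Robbins and Siegmund.

The closest earlier results are the following. Gaussian mixture bounds are exact for Brownian motion \cite{RS}, and their unimprovability is recorded in \cite{H21}. The sources of slack in Ville's inequality for a given process are identified in \cite{Exact}. Ramdas, Ruf, Larsson and Koolen \cite{RRLK} showed that admissible sequential procedures must rely on non-negative martingales, without reducing these to fixed mixtures. For a single observation and a fixed clock, Larsson, Ramdas and Ruf \cite{LRR} described all e-variables by mixtures; our duality theorem is a time-uniform counterpart of their result. Christensen, Hallmann and Klein \cite{CHK} used linear programming duality to give sufficient conditions for a boundary to arise from the method of images \cite{Lerche}, the time-inverted form of Gaussian mixtures. We have not found the two criteria on $\vp$, or the converse for Brownian motion, in the literature.

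Section 2 computes the worst-case crossing probability. Section 3 decides when the mixture bounds are exact. Section 4 treats sub-Gaussian processes, and Section 5 concludes. The proofs occupy the Appendices.

We write $\E[Y;G]$ for the integral of $Y$ over an event $G$, $|\mu|$ for the total mass of a measure, and $\delta_s$ for a unit mass. Continuous-time processes are right-continuous with left limits, and their filtrations satisfy the usual conditions. Discrete-time processes are included as step processes. A smooth function $f$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. It is a \emph{Bernstein function} if $f\ge0$ and $f'$ is completely monotone. Standard facts about these functions are taken from \cite{SSV}.

\section{Worst-Case Crossing Probabilities}

Fix $\bar s\in(0,\infty]$ and a continuous, strictly convex function $\vp:[0,\bar s)\to[0,\infty)$ such that
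\[
\vp(0)=0,\qquad \lim_{s\downarrow0}\frac{\vp(s)}{s}=0,\qquad \lim_{s\uparrow\bar s}\vp(s)=\infty .
\]
Let $\Phi=\vp^{-1}$. For $z=(x,v)\in\R\times[0,\infty)$, put
\[
e_s(z)=\exp(sx-\vp(s)v).
\]
An adapted process $Z_t=(X_t,V_t)$ with $Z_0=(0,0)$ and $V_t\ge0$ is called \emph{sub-$\vp$} if, for each $s\in(0,\bar s)$, the process $e_s(Z_t)$ is bounded above by a super-martingale with initial value $1$. For a Borel set $A$, define
\[
W(A)=\sup\,\Pr\{Z_t\in A\text{ for some }t\},
\]
where the supremum runs over all sub-$\vp$ processes. A boundary $b$ corresponds to the set $\{x\ge b(v)\}$.

We first discard the points that play no role. Let
\[
\ell=\lim_{s\uparrow\bar s}\frac{s}{\vp(s)}\in[0,\infty),\qquad
\kappa=\lim_{s\uparrow\bar s}\,[s-\ell\vp(s)]\in(0,\infty].
\]
The function $s-\ell\vp(s)$ is strictly increasing, by strict convexity. For $x>0$, the limit $e_{\bar s}(z)=\lim_{s\uparrow\bar s}e_s(z)$ equals $0$, $e^{\kappa x}$ or $\infty$ according as $v>\ell x$, $v=\ell x$ or $v<\ell x$. Define
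\[
\sR=\{z: x>0,\ e_{\bar s}(z)<\infty\},\qquad
\sS=\begin{cases}(0,\bar s)&\text{if }\kappa=\infty,\\ (0,\bar s]&\text{if }\kappa<\infty.\end{cases}
\]
A point with $x\le0$ can be reached surely in one deterministic step. The points with $x>0$ outside $\sR$ are almost surely never visited, as shown in Appendix \ref{A1}. Hence only subsets of $\sR$ are of interest.

A \emph{mixing measure} is a measure $\mu$ on $\sS$ with $0<|\mu|<1$. It defines
\[
H_\mu(z)=\int e_s(z)\,\mu(ds),\qquad A_\mu=\{z\in\sR: H_\mu(z)\ge1\}.
\]
The method of mixtures is the inequality
\begin{equation}\label{mix}
W(A_\mu)\le|\mu| .
\end{equation}
For $\mu=e^{-s\eta}\delta_s$ it is the bound $e^{-s\eta}$ for crossing the line $x=\eta+v\vp(s)/s$. Our first result says that every valid maximal inequality is a consequence of (\ref{mix}).

\begin{theorem}\label{T1}
Let $A\subseteq\sR$ be a nonempty Borel set with $W(A)<1$. Then
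\[
W(A)=\min\{|\mu|:\ \mu\text{ is a mixing measure and }A\subseteq A_\mu\}.
\]
The value of $W(A)$ is unchanged if we allow only discrete-time processes with non-decreasing clocks for which each $e_s(Z_k)$ is itself a super-martingale.
\end{theorem}

The proof is in Appendix \ref{A1}. We call a minimizing measure \emph{optimal} for $A$.

\section{Exact Maximal Inequalities}

Theorem \ref{T1} does not say that (\ref{mix}) is an equality, since one mixture might be improved by another. One might expect a loss whenever $\vp$ comes from a distribution with upward jumps, because the corresponding random walk overshoots the boundary. The actual criterion is different.

\begin{theorem}\label{T2}
The following statements are equivalent.

(I) $W(A_\mu)=|\mu|$ for every mixing measure $\mu$.

(II) $W(A_\mu)=|\mu|$ for every mixing measure with finite support in $(0,\bar s)$.

(III) $\Phi=\vp^{-1}$ is a Bernstein function.

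\noindent If they hold, let $T$ be the subordinator with $\E[e^{-\lambda T_t}]=e^{-t\Phi(\lambda)}$. Then $Z_t=(t,T_t)$ is sub-$\vp$ and enters each $A_\mu$ with probability exactly $|\mu|$.
\end{theorem}

The proof is in Appendix \ref{A2}. The extremal process exchanges the roles of position and time, as in the reciprocal exponential families of Letac and Mora \cite{LM}. All its jumps occur in the clock, so it cannot overshoot.

Call a Borel set $A\subseteq\sR$ \emph{unimprovable at level $\alpha$} if $W(A)\le\alpha$, while $W(A')>\alpha$ for every strictly larger Borel set $A'\subseteq\sR$.

\begin{theorem}\label{T3}
Assume that $\Phi$ is a Bernstein function, and let $0<\alpha<1$. Then $\mu\mapsto A_\mu$ is a bijection from the mixing measures of mass $\alpha$ onto the sets that are unimprovable at level $\alpha$.
\end{theorem}

The proof is in Appendix \ref{A3}. The hypothesis holds for the functions in common use, but not for every cumulant generating function.

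\begin{corollary}\label{C1}
The function $\Phi$ is a Bernstein function for each of the following choices of $\vp$, and for their rescalings $c_1\vp(c_2s)$ with $c_1,c_2>0$:

(i) $s^2/2$ (Gaussian);

(ii) $\ln(1-p+pe^s)-ps$, where $0<p<1$ (Bernoulli);

(iii) $e^s-1-s$ and $e^{-s}-1+s$ (Poisson, upper and lower tails);

(iv) $-\ln(1-s)-s$ (exponential);

(v) $s^2/(2(1-s))$ (gamma, as in Bernstein's inequality).

\noindent It is not a Bernstein function for $\vp(s)=s-\ln(\cos s+\sin s)$, $0\le s<3\pi/4$, which is the cumulant generating function of a centered, exponentially tilted hyperbolic secant law.
\end{corollary}

The proof is in Appendix \ref{A4}. In particular, the one-sided beta-binomial, gamma-Poisson and gamma-exponential mixture boundaries of \cite{H21} are sharp and unimprovable in the corresponding sub-$\vp$ classes.

A smaller class of processes may allow better inequalities. We say that a discrete-time process with $Z_0=(0,0)$ has a \emph{predictable clock} if each $V_k-V_{k-1}$ is non-negative and $\sF_{k-1}$-measurable, and
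\begin{equation}\label{pred}
\E[e^{s(X_k-X_{k-1})}\mid\sF_{k-1}]\le e^{\vp(s)(V_k-V_{k-1})}
\end{equation}
for all $s\in(0,\bar s)$. Let $W_{\rm p}(A)$ be the supremum of the entrance probability over these processes. Let $W_{\rm d}(A)$ be the supremum over those among them whose clock is deterministic, as in \cite{Chen}. Clearly $W_{\rm d}\le W_{\rm p}\le W$.

\begin{theorem}\label{T4}
The following statements are equivalent.

(I) $W_{\rm d}(A_\mu)=|\mu|$ for every mixing measure $\mu$.

(II) $W_{\rm p}(A_\mu)=|\mu|$ for every mixing measure $\mu$.

(III) $\bar s=\infty$, and $\vp(s)=\ln\E[e^{sL_1}]$ for a L\'evy process $L$ without positive jumps.
\end{theorem}

The proof is in Appendix \ref{A5}. Among the examples (i)--(v), only the Gaussian function and the lower Poisson function satisfy (III).

\section{Sub-Gaussian Processes}

Let $\vp(s)=s^2/2$, so that $\sR=(0,\infty)^2$ and $\sS=(0,\infty)$. Let $B$ be a standard Brownian motion. A continuous function $b:[0,\infty)\to(0,\infty)$ is a \emph{mixture boundary} if, for some mixing measure $\mu$,
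\[
\int\exp\left(sb(v)-\tfrac12s^2v\right)\mu(ds)=1\qquad\text{for all }v>0.
\]
Part (I) of the next theorem is the classical result of \cite{RS}, combined with (\ref{mix}). Part (II) is its converse.

\begin{theorem}\label{T5}
Let $b:[0,\infty)\to(0,\infty)$ be continuous, and assume that
$\alpha=\Pr\{B_t\ge b(t)\text{ for some }t\}<1$.

(I) If $b$ is a mixture boundary, then every sub-$\vp$ process satisfies $\Pr\{X_t\ge b(V_t)\text{ for some }t\}\le\alpha$.

(II) Otherwise, there is a martingale with a predictable clock, satisfying (\ref{pred}) for all real $s$, such that $\Pr\{X_k>b(V_k)\text{ for some }k\}>\alpha$.
\end{theorem}

The proof is in Appendix \ref{A6}. Mixture boundaries are real analytic on $(0,\infty)$, by the implicit function theorem. Thus (II) applies, for example, to every concave polygonal boundary with a corner and with $\alpha<1$.

In case (II), the best inequality for adapted clocks is supplied by Theorem \ref{T1}. It combines at most countably many exponentials.

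\begin{theorem}\label{T6}
Let $b:[0,\infty)\to(0,\infty)$ be continuous and not a mixture boundary. Let $A=\{(x,v)\in\sR:x\ge b(v)\}$, and assume that $W(A)<1$. If $\mu$ is optimal for $A$, then its support has no finite accumulation point except possibly its infimum. In particular, $\mu$ is purely atomic.
\end{theorem}

The proof is in Appendix \ref{A7}. The use of analyticity to make an optimizer discrete is familiar from Smith's work on channel capacity \cite{Smith}.

Finally, consider $x\in\R^n$ and positive semidefinite $n\times n$ matrices $v$, with
\[
e_s(x,v)=\exp\left(s^\top x-\tfrac12s^\top vs\right),\qquad s\in\sS=\R^n\setminus\{0\}.
\]
Require the super-martingale domination for all $s\in\sS$, let $\sR$ consist of the pairs with $v$ positive definite, and define $W$, $H_\mu$ and $A_\mu$ as before.

\begin{theorem}\label{T7}
In this setting, $W(A_\mu)=|\mu|$ for every mixing measure $\mu$, and the conclusions of Theorems \ref{T1} and \ref{T3} hold.
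\end{theorem}

The proof is in Appendix \ref{A8}. The case $n=1$ describes all unimprovable two-sided boundaries. For general $n$, Gaussian $\mu$ gives the self-normalized ellipsoids of \cite{APS}.

\section{Conclusion}

For sub-$\vp$ processes with adapted clocks, the method of mixtures yields every valid bound on the probability of entering a fixed set. When $\vp^{-1}$ is a Bernstein function, none of its bounds can be improved. For predictable clocks, we have characterized the functions $\vp$ for which all mixture bounds remain sharp, and, under the assumptions of Theorem \ref{T5}, the boundaries for which Brownian motion is extremal. We have not computed $W_{\rm p}(A)$ for general $A$. The clock in Theorem \ref{T5}(II) depends on the state, and we do not know whether it can be taken deterministic.

\appendix

\section{Proof of Theorem \ref{T1}}\label{A1}

Optional stopping for non-negative super-martingales gives, for every stopping time $\tau$,
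\begin{equation}\label{os}
\E[e_s(Z_\tau);\ \tau<\infty]\le1,\qquad 0\le s<\bar s .
\end{equation}
By Fatou's lemma, $\E[e_{\bar s}(Z_\tau);\ \tau<\infty,\ X_\tau>0]\le1$ as well. For any Borel set $A$ and $\ve>0$, the optional section theorem \cite{DM} provides a stopping time $\tau$ such that $Z_\tau\in A$ on $\{\tau<\infty\}$ and $\Pr\{\tau<\infty\}\ge\Pr\{Z\text{ enters }A\}-\ve$. It follows that $\{x>0\}\setminus\sR$ is almost surely never entered. For $A=A_\mu$, Tonelli's theorem gives $\Pr\{\tau<\infty\}\le\E[H_\mu(Z_\tau);\tau<\infty]\le|\mu|$, which proves (\ref{mix}).

For $z\in\sR$, the function $s\mapsto e_s(z)$ is finite and continuous on the compact space $[0,\bar s]$. Call a finitely supported measure $\nu$ on $A$ \emph{feasible} if $\int e_s\,d\nu\le1$ for all $s\in[0,\bar s]$. Let $w$ be the supremum of the masses of feasible measures. Then $0<w\le1$.

First, we show that $W(A)\ge w$. Let $\nu\neq0$ be feasible, let $0<\ve<1$, and put $c=1-(1-\ve)|\nu|>0$. Let $Z_1$ have the law $(1-\ve)\nu+c\,\delta_{(-K,0)}$, and let $Z_k=Z_1$ for $k>1$. If $\bar x$ is the largest first coordinate in the support of $\nu$, then
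\[
\E[e_s(Z_1)]\le g(s):=(1-c)e^{s\bar x}+ce^{-sK}.
\]
Choose $r\in(0,\bar s)$ with $(1-c)e^{r\bar x}<1$. Then choose $K$ so large that $g(r)\le1$ and $e^{-rK}\le\ve$. Since $g$ is convex and $g(0)=1$, we have $\E[e_s(Z_1)]\le1$ for $s\le r$. For $s\ge r$, feasibility gives $\E[e_s(Z_1)]\le1-\ve+e^{-rK}\le1$. So $Z$ is of the restricted type described in the theorem, and it enters $A$ with probability $(1-\ve)|\nu|$. Hence $w\le W(A)<1$.

Next, let $F\subseteq A$ be finite and nonempty. Every probability measure $\pi$ on $F$ satisfies $\max_s\int e_s\,d\pi\ge1/w$, because dividing $\pi$ by this maximum makes it feasible. By the minimax theorem for a continuous bilinear function on compact convex sets, some probability measure $\rho$ on $[0,\bar s]$ satisfies
\[
\int e_s(z)\,\rho(ds)\ge\frac1w\qquad\text{for all }z\in F.
\]
The sets of such $\rho$, as $F$ varies, are weakly compact and have the finite intersection property. Hence one $\rho$ works for all $z\in A$.

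Put $c_0=w\rho(\{0\})$, and let $\mu$ be the restriction of $w\rho/(1-c_0)$ to $\sS$. If $\bar s\notin\sS$, then $e_{\bar s}$ vanishes on $\sR$. In all cases, therefore, $H_\mu\ge1$ on $A$, and
\[
W(A)\le|\mu|\le\frac{w-c_0}{1-c_0}\le w\le W(A).
\]
Together with (\ref{mix}), this proves the theorem. We have also shown that $W(A)=w$.

\section{Proof of Theorem \ref{T2}}\label{A2}

\subsection{Proof that (III) Implies (I)}

We have $\Phi(\lambda)=\ell\lambda+\int(1-e^{-\lambda y})\,\Pi(dy)$, where the L\'evy measure $\Pi$ has total mass $\kappa$. For $s<\bar s$, the identity $\Phi(\vp(s))=s$ shows that $e_s(t,T_t)$ is a martingale with mean one. If $\kappa<\infty$, so is
\[
e_{\bar s}(t,T_t)=e^{\kappa t}\,\mathbf 1\{T\text{ has no jump in }(0,t]\}.
\]
If $\kappa=\infty$, then $T_{t-}>\ell t$ for all $t>0$. Thus $Z_t\in\sR$ for all $t>0$, and $M_t=H_\mu(t,T_t)$ is a martingale with $M_0=|\mu|$.

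By dominated convergence, $H_\mu$ is continuous on $\{x>0,\ v>\ell x\}$. If $\kappa<\infty$, it is also continuous along the ray $v=\ell x$, which $Z$ follows until its first jump and never revisits. Moreover, $H_\mu$ is non-increasing in $v$. Hence $M$ is right-continuous on $(0,\infty)$, has left limits, and has no upward jumps. Backward martingale convergence and Blumenthal's zero-one law give $M_{0+}=|\mu|$.

Since $\Phi'(0+)=\infty$, we have $T_t/t\to\infty$. For $s\ge r>0$, convexity gives $s\le\vp(s)r/\vp(r)$, and so $\sup_{s\ge r}e_s(t,T_t)\to0$ almost surely. Fatou's lemma yields $\E[M_\infty]\le\mu((0,r))$ for every $r$, whence $M_\infty=0$.

Let $\tau$ be the first time that $M_t\ge1$. The martingale $M_{t\wedge\tau}$ is bounded by $1$ and converges to $\mathbf 1\{\tau<\infty\}$. Therefore
\begin{equation}\label{doob}
M_{t\wedge\tau}=\Pr\{\tau<\infty\mid\sF_t\},\qquad \Pr\{\tau<\infty\}=|\mu|.
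\end{equation}
This last step is Doob's maximal identity; compare \cite[Theorem 5]{Chen}. It proves (I) and the final assertion of the theorem.

\subsection{Proof that (II) Implies (III)}

Since (I) trivially implies (II), only this implication remains. The following lemma will also be used for Theorem \ref{T4}.

\begin{lemma}\label{L1}
Let $\mathscr C$ be a class of discrete-time sub-$\vp$ processes. Assume that the supremum over $\mathscr C$ of the probability of entering $A_\mu$ is $|\mu|$ for every mixing measure with finite support in $(0,\bar s)$. Let $s_0,\dots,s_m\in(0,\bar s)$ be distinct, and let $0<\ve<a$. Then there exist $Z\in\mathscr C$, a stopping time $\tau$ and an integer $N$ such that $X_k<a+\ve V_k$ for $k<\tau$, and
\[
\E[e_{s_j}(Z_\tau);\ G]\ge1-2\ve\quad(0\le j\le m),\qquad\text{where } G=\{\tau\le N,\ |X_\tau-a|\le\ve\}.
\]
\end{lemma}

\begin{pf}
Choose $K\ge1$ with $\exp(s_ja-\vp(s_j)K/2)\le\ve$ for all $j$. Choose $0<r<\min_js_j$ so small that $\gamma=\vp(r)/r$ satisfies $\gamma K\le\ve$ and $\gamma s_j\le\vp(s_j)/2$ for all $j$. Choose $\eta>0$ with $e^{-r\ve}+\eta\sum_je^{s_ja}<1$. Then $\mu=e^{-ra}\delta_r+\eta\sum_j\delta_{s_j}$ is a mixing measure, and
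\[
H_\mu(z)=e^{r(x-a-\gamma v)}+\eta\sum_je_{s_j}(z).
\]
We claim that
\begin{equation}\label{point}
e_{s_j}(z)\,\mathbf 1\{|x-a|>\ve\}\le\ve+\frac{H_\mu(z)-1}{\eta},\qquad z\in A_\mu .
\end{equation}
If $x\ge a+\gamma v$, then $H_\mu(z)-1\ge\eta e_{s_j}(z)$. If $x<a+\gamma v$ and $v>K$, then $e_{s_j}(z)\le\ve$. If $x<a+\gamma v$ and $v\le K$, then $x<a+\ve$; also $x\ge a-\ve$, since otherwise $H_\mu(z)<1$. This proves (\ref{point}).

Take $Z\in\mathscr C$ and $N$ such that the entrance time $\tau$ of $A_\mu$ satisfies $\Pr\{\tau\le N\}>|\mu|-\eta\ve$. Before $\tau$ we have $X_k<a+\gamma V_k\le a+\ve V_k$. Furthermore,
\[
\int\bigl(1-\E[e_s(Z_\tau);\tau\le N]\bigr)\,\mu(ds)+\E[H_\mu(Z_\tau)-1;\ \tau\le N]
=|\mu|-\Pr\{\tau\le N\}<\eta\ve .
\]
The integrand is non-negative by (\ref{os}). Keeping only the atom at $s_j$, dividing by $\eta$ and using (\ref{point}), we obtain the lemma.
\end{pf}

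By Theorem \ref{T1}, statement (II) allows us to apply the lemma to the class of all discrete-time sub-$\vp$ processes. Fix $a,\lambda,h>0$ and $m\ge0$, and take $s_j=\Phi(\lambda+jh)$. By the lemma and (\ref{os}), $\E[e^{-(\lambda+jh)V_\tau};G]\to e^{-as_j}$ as $\ve\to0$. Consequently,
\[
\sum_{j=0}^m(-1)^j\binom mj e^{-a\Phi(\lambda+jh)}
=\lim_{\ve\to0}\E\bigl[e^{-\lambda V_\tau}(1-e^{-hV_\tau})^m;\ G\bigr]\ge0 .
\]
Divide by $h^m$ and let $h\to0$. The distributional derivatives of $e^{-a\Phi}$ alternate in sign. They are therefore all measures, so $e^{-a\Phi}$ is smooth and completely monotone. Hence $(1-e^{-a\Phi})/a$ is a Bernstein function for every $a>0$. So is its pointwise limit $\Phi$ as $a\to0$.

\section{Proof of Theorem \ref{T3}}\label{A3}

We first show that, for mixing measures $\mu$ and $\mu'$,
\begin{equation}\label{uniq}
A_\mu\subseteq A_{\mu'}\ \text{ and }\ |\mu'|\le|\mu|\quad\Longrightarrow\quad\mu=\mu'.
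\end{equation}
Let $\tau'\le\tau$ be the times at which $(t,T_t)$ enters $A_{\mu'}$ and $A_\mu$. Both are positive. By (\ref{doob}), the events $\{\tau<\infty\}$ and $\{\tau'<\infty\}$ agree almost surely. Taking conditional probabilities gives
\[
H_\mu(t,T_t)=H_{\mu'}(t,T_t)\qquad\text{for }0<t<\tau'.
\]
If $\kappa<\infty$, then $T_t=\ell t$ initially, so $\int e^{t(s-\ell\vp(s))}(\mu-\mu')(ds)=0$ for all small $t>0$. The map $s\mapsto s-\ell\vp(s)$, with value $\kappa$ at $\bar s$, is bounded and injective. Uniqueness of Laplace transforms gives $\mu=\mu'$.

If $\kappa=\infty$, choose $t>0$ with $\Pr\{\tau'>t\}>0$. A L\'evy process with infinite L\'evy measure has atomless marginal laws \cite[Theorem 27.4]{Sato}. Hence $H_\mu(t,v)=H_{\mu'}(t,v)$ for uncountably many $v>\ell t$. These functions of $v$ are the Laplace transforms of the images of $e^{st}\mu(ds)$ and $e^{st}\mu'(ds)$ under $\vp$. They are analytic on $(\ell t,\infty)$, so they agree there, and again $\mu=\mu'$. This proves (\ref{uniq}), and with it the injectivity of $\mu\mapsto A_\mu$.

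Now let $|\mu|=\alpha$, and suppose that $A'\supseteq A_\mu$ and $W(A')\le\alpha$. Theorem \ref{T1} gives $\mu'$ with $A'\subseteq A_{\mu'}$ and $|\mu'|\le\alpha$. By (\ref{uniq}), $A'=A_\mu$. Thus $A_\mu$ is unimprovable.

Conversely, let $A$ be unimprovable at level $\alpha$. It is nonempty, because the sets $A_\mu$ are nonempty. Scale an optimal measure for $A$ up to mass $\alpha$, and call the result $\mu$. Then $A\subseteq A_\mu$ and $W(A_\mu)\le\alpha$, so $A=A_\mu$.

\section{Proof of Corollary \ref{C1}}\label{A4}

Let $y=\Phi'>0$. Then $y=1/\vp'(\Phi)$ and $-y'=\vp''(\Phi)\,y^3$. In cases (i)--(iv), $\vp''$ equals $1$, $(p+\vp')(1-p-\vp')$, $1\pm\vp'$ and $(1+\vp')^2$, respectively. Accordingly, $-y'$ equals
\[
y^3,\qquad y(py+1)((1-p)y-1),\qquad y^2(y\pm1),\qquad y(y+1)^2 .
\]
Each factor is positive and is an increasing affine function of $y$. If $(-1)^jy^{(j)}\ge0$ for all $j\le k$, the same holds for each factor, and by Leibniz's rule for $-y'$. By induction, $y$ is completely monotone.

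In case (v), $\Phi(\lambda)=\sqrt{\lambda^2+2\lambda}-\lambda$, and $-\Phi''(\lambda)=\lambda^{-3/2}(\lambda+2)^{-3/2}$ is completely monotone. Rescaling preserves Bernstein functions.

In the last example, $\vp'(s)=1+\tan(s-\pi/4)$, so $(\ln y)'=-(2y^2-2y+1)$. Thus $(\ln y)''=(2-4y)y'$ is negative once $y<1/2$, which happens for large $\lambda$. Since completely monotone functions are log-convex, $y$ is not completely monotone.

\section{Proof of Theorem \ref{T4}}\label{A5}

\subsection{Proof that (III) Implies (I)}

The passage times $T_x=\inf\{t:L_t>x\}$ form a subordinator with exponent $\Phi$, and $L_{T_x}=x$ \cite[Theorem VII.1]{Bertoin}. Fix $0<c<1$, and apply Theorem \ref{T2} to $c\mu$. With probability $c|\mu|$, there is an $x>0$ with $H_\mu(x,T_x)\ge1/c$.

On this event, $(L_t,t)\in A_\mu$ for all $t$ in a right neighborhood of $T_x$. If $T_x>\ell x$, this follows from the continuity of $H_\mu$. Otherwise $\kappa<\infty$, and so $\ell>0$ because $\bar s=\infty$. The path then follows the ray $v=\ell x$ a little longer, and $H_\mu$ increases along that ray. In both cases, the sampled process $(L_{k2^{-n}},k2^{-n})_{k\ge0}$ enters $A_\mu$ for all large $n$. Fatou's lemma gives $W_{\rm d}(A_\mu)\ge c|\mu|$, and we let $c\uparrow1$.

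\subsection{Proof that (II) Implies (III)}

Since (I) trivially implies (II), only this implication remains. We claim that
\begin{equation}\label{diff}
D_m:=\sum_{j=0}^m(-1)^j\binom mj\vp(s+jh)\ge0
\qquad(m\ge2,\ s>0,\ h>0,\ s+mh<\bar s).
\end{equation}
For $m=2$ this is convexity. Suppose that $D_m<0$ for some $m\ge3$, $s$ and $h$. Choose $\beta>0$ with $D_m+\beta D_2<0$. Put $s_j=s+jh$, and define
\[
f(x)=e^{sx}\left[(1-e^{hx})^m+\beta(1-e^{hx})^2\right]=\sum_{j=0}^mc_je^{s_jx},\qquad
F(x,t)=\sum_{j=0}^mc_je^{s_jx+\vp(s_j)t}.
\]
Then $f(0)=0$ and $\partial_tF(0,0)=D_m+\beta D_2<0$. Choose first $v_0>0$, and then $a>0$, so small that

(a) $\partial_tF\le0$ on $[-2a,2a]\times[0,v_0]$;

(b) $f(x)\ge\frac\beta2e^{sx}(1-e^{hx})^2$ for all $x\le2a$;

(c) $\theta:=\exp(2sa-\vp(s)v_0)<1$.

\noindent Apply Lemma \ref{L1} to the processes with predictable clocks, with $\ve<a/2$ and $\ve v_0\le a$. Below, $C$ denotes constants that do not depend on $\ve$.

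Let $\sigma$ be the first $k\ge0$ at which $k=\tau\wedge N$, or $X_k<-a$, or $V_{k+1}>v_0$. This is a stopping time because the clock is predictable. For $1\le k\le\sigma$, we have $V_k\le v_0$ and $|X_{k-1}|\le2a$.

Put $Y^j_k=e_{s_j}(Z_k)$ and $\Delta^j_k=Y^j_{k-1}-\E[Y^j_k\mid\sF_{k-1}]\ge0$. The lemma gives
\begin{equation}\label{small}
\E\sum_{k=1}^{\sigma}\Delta^j_k\le2\ve,\qquad \E[Y^j_{\tau\wedge N};\ G^c]\le2\ve .
\end{equation}
On $\{k\le\sigma\}$, predictability and (a) give
\[
\E[f(X_k)\mid\sF_{k-1}]=F(X_{k-1},V_k-V_{k-1})-\sum_jc_je^{\vp(s_j)V_k}\Delta^j_k
\le f(X_{k-1})+C\sum_j\Delta^j_k .
\]
Summing over $k$ yields $\E[f(X_\sigma)]\le C\ve$.

If $X_\sigma>2a$, then $\sigma=\tau$ and $G$ fails. By (\ref{small}), $\E[e^{s_jX_\sigma};X_\sigma>2a]\le C\ve$ for every $j$. It follows that $\E[f(X_\sigma);X_\sigma\le2a]\le C\ve$. Together with (b), these two estimates imply
\[
\E[Y^0_\sigma;\ |X_\sigma|\ge a/2]\le C\ve .
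\]
On $G\cap\{|X_\sigma|<a/2\}$, the first two reasons for stopping at $\sigma$ are excluded. Hence $V_\tau\ge V_{\sigma+1}>v_0$ and $Y^0_\tau\le\theta$ on this event. By optional stopping,
\[
1-2\ve\le\E[Y^0_\tau;G]\le\theta+\E[Y^0_\sigma;\ |X_\sigma|\ge a/2]\le\theta+C\ve .
\]
This contradicts (c) for small $\ve$, and proves (\ref{diff}).

For $m=3$, (\ref{diff}) gives $\vp(s+3h)\le\vp(s)+3\vp(s+2h)$. If $\bar s$ were finite, letting $s+3h\uparrow\bar s$ with $h$ fixed would contradict $\vp(\bar s-)=\infty$. So $\bar s=\infty$. As in Appendix \ref{A2}, (\ref{diff}) shows that $\vp$ is smooth and $\vp''$ is completely monotone. By Bernstein's theorem, $\vp''(s)=\int_{[0,\infty)}e^{-sy}\varrho(dy)$ for a measure $\varrho$. Integrating twice from $0$ gives
\[
\vp(s)=\tfrac12\varrho(\{0\})s^2+\int_{(0,\infty)}(e^{-sy}-1+sy)\,\frac{\varrho(dy)}{y^2}.
\]
The integral is finite, so this is the L\'evy--Khintchine formula of a process without positive jumps.

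\section{Proof of Theorem \ref{T5}}\label{A6}

For (I), let $\mu$ define $b$. The Brownian graph contains the points $(x,T_x)$, where $T_x$ are the passage times. Theorem \ref{T2} therefore gives $\alpha\ge|\mu|$, and (\ref{mix}) completes the argument.

For (II), assume that no such martingale exists. We shall show that $b$ is a mixture boundary. Put $b(v)=b(0)$ for $v<0$, and define
\[
u(x,v)=\Pr\{x+B_t>b(v+t)\text{ for some }t\ge0\},\qquad D=\{(x,v):x<b(v)\}.
\]
The function $u$ is lower semicontinuous in $x$. By the strong Markov property, it solves $\partial_vu+\frac12\partial_x^2u=0$ in $D$. It is therefore smooth in $D$ and real analytic in $x$ there. Since $u(0,0)\le\alpha\le u(x,0)$ for $x>0$, we have $u(0,0)=\alpha$. In particular, a Brownian path that touches $b$ almost surely exceeds it at some time.

\subsection{A One-Step Inequality}

Let $(x,v)\in D$ with $v>0$, and let $h>0$. We claim that
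\begin{equation}\label{step}
\E[u(x+\xi,v+h)]\le u(x,v)\quad\text{whenever}\quad\E[e^{s\xi}]\le e^{s^2h/2}\ \text{ for all }s\in\R .
\end{equation}
Suppose not. By lower semicontinuity, the reverse strict inequality holds for all starting points in an open interval $O\subset(-\infty,b(v))$. Run a Brownian motion up to time $v$. If $B_v\in O$, add an independent copy of $\xi$ to the position and $h$ to the clock. In either case, continue with Brownian increments.

With positive probability, $B$ stays below $b$ on $[0,v]$ and ends in $O$. So the modified process exceeds $b$ with probability greater than $\alpha$. This remains true, for large $n$, if its Brownian portions are observed only on a grid of mesh $v2^{-n}$. The bound on $\xi$ forces $\E[\xi]=0$. The observed process is thus a martingale of the kind we have excluded, and (\ref{step}) follows.

\subsection{Positivity of Derivatives}

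Let $p$ be a nonzero real polynomial, put $q(s)=s^2p(s)^2$, and let $2k$ be the degree of $q$. Let $\phi_h$ be the normal density with mean $0$ and variance $h$. There is a constant $C$ with $|q(-\partial)\phi_{h/2}|\le Ch^{-k}\phi_h$ for $0<h\le1$. Consequently,
\[
\phi_h-C^{-1}h^k\,q(-\partial)\phi_{h/2}
\]
is non-negative. Its moment generating function is
\[
e^{s^2h/2}-C^{-1}h^kq(s)e^{s^2h/4},
\]
which equals $1$ at $s=0$ and never exceeds $e^{s^2h/2}$. So it is the density of a variable $\xi$ allowed in (\ref{step}).

Starting from $(x,v)$, Brownian motion reaches $b$ within time $h$ with probability $o(h^k)$. Hence $\E[u(x+B_h,v+h)]\ge u(x,v)-o(h^k)$, and (\ref{step}) gives
\[
\liminf_{h\downarrow0}\int u(x+y,v+h)\,q(-\partial)\phi_{h/2}(y)\,dy\ge0 .
\]
Insert a smooth cutoff near $y=0$. Since $u$ is bounded, this changes the integral by $o(1)$. Integration by parts now identifies the limit, and we obtain
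\begin{equation}\label{hankel}
p(\partial_x)^2\,\partial_x^2u(x,v)\ge0\qquad\text{for all real polynomials }p.
\end{equation}

\subsection{Construction of the Mixing Measure}

We use three classical facts from \cite{Widder}. A real sequence with positive semidefinite Hankel matrices is the moment sequence of a positive measure. The Laplace transform of a positive measure cannot be continued analytically through a finite endpoint of its interval of convergence. A function with all derivatives non-negative on $[0,v)$ equals its Taylor series at $0$ throughout that interval.

Fix $v>0$. By (\ref{hankel}), the numbers $\partial_x^{j+2}u(0,v)$, $j\ge0$, are the moments of a measure $\varrho$ on $\R$. By analyticity, $\partial_x^2u(x,v)=\int e^{sx}\varrho(ds)$ near $x=0$. By the second fact, this holds for all $x<b(v)$. Since $u(\cdot,v)$ is bounded and convex there, we may integrate twice from $-\infty$. Finiteness forces $\varrho$ to be carried by $(0,\infty)$, and we get
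\[
u(x,v)=\int_{[0,\infty)}e^{sx}\mu_v(ds),\qquad x<b(v),
\]
where $\mu_v(ds)=u(-\infty,v)\,\delta_0(ds)+s^{-2}\varrho(ds)$.

For $x\le0$, the $j$th derivative of $t\mapsto u(x,v-t)$ is $2^{-j}\partial_x^{2j}u(x,v-t)$, which is non-negative on $[0,v)$. The third fact gives
\[
u(x,v-t)=\int e^{sx+s^2t/2}\mu_v(ds),\qquad 0\le t<v .
\]
By uniqueness of Laplace transforms, $\mu(ds)=e^{s^2v/2}\mu_v(ds)$ does not depend on $v$. Thus $u=\int e_s\,\mu(ds)$ on $D\cap\{v>0\}$. Letting $v\downarrow0$ at $x=0$ shows that $|\mu|=\alpha$.

Let $\tau$ be the first time that $B_t=b(t)$. The martingale $\Pr\{\tau<\infty\mid\sF_t\}$ in the Brownian filtration is continuous, and it equals $u(B_t,t)$ for $t<\tau$. It tends to $0$ on $\{\tau=\infty\}$, an event of probability $1-\alpha>0$. Since $u\ge\mu(\{0\})$, we conclude that $\mu(\{0\})=0$. So $\mu$ is a mixing measure. On $\{\tau<\infty\}$ the martingale equals $1$ at $\tau$, so $H_\mu(b(\tau),\tau)=1$. By the support theorem for Brownian motion, the law of $\tau$ charges every open subinterval of $(0,\infty)$. Continuity now gives $H_\mu(b(v),v)=1$ for all $v>0$.

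\section{Proof of Theorem \ref{T6}}\label{A7}

We have $H_\mu\ge1$ on $A$, and $H_\mu(b(v),v)$ is not identically $1$. Hence there are $\eta>0$ and $0<v_1<v_2$ such that $H_\mu>1+\eta$ on $A\cap\{v_1\le v\le v_2\}$.

By Appendix \ref{A1}, there are feasible measures $\nu_n$ on $A$ with $|\nu_n|\to|\mu|$. Put $F_n(s)=\int e_s\,d\nu_n\le1$. Then
\begin{equation}\label{slack}
\int(1-F_n)\,d\mu+\int(H_\mu-1)\,d\nu_n=|\mu|-|\nu_n|\to0 .
\end{equation}
Thus $\nu_n\{H_\mu>1+\eta\}\to0$. We delete this part of $\nu_n$, which preserves feasibility and (\ref{slack}).

Suppose that the support of $\mu$ has a finite accumulation point above its infimum. Choose $r$ strictly between the two, and $r_0\in(0,r)$ with $\mu([r_0,r])>0$. For $x\ge rv/2$, we have $H_\mu(x,v)\ge\mu([r_0,r])e^{r_0(x-rv/2)}$. Therefore, for some constant $a$, every $\nu_n$ is carried by the closed set
\[
\Gamma=\{(x,v):\ v\ge0,\ v\notin(v_1,v_2),\ b(v)\le x\le a+rv/2\}.
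\]
Pass to a subsequence that converges vaguely to a measure $\nu$ on $\Gamma$, with $|\nu|\le|\mu|<1$. For $s>r$,
\begin{equation}\label{decay}
e_s(x,v)\le\exp\left(sa-\tfrac12s(s-r)v\right)\qquad\text{on }\Gamma .
\end{equation}
So $e_s$ vanishes at infinity on $\Gamma$, and $F_n(s)\to F(s):=\int e_s\,d\nu$. The integrand is also bounded uniformly for complex $s$ near any point of $(r,\infty)$, so $F$ is analytic on that interval. By (\ref{slack}), $F=1$ on the part of the support of $\mu$ in $(r,\infty)$. Hence $F=1$ on all of $(r,\infty)$.

Fix $v_0\in(v_1,v_2)$, and define
\[
g(s)=e^{s^2v_0/2}\left(1-\int_{\{v\le v_1\}}e_s\,d\nu\right).
\]
The integral is over a compact set, so $g$ is entire and $|g(s)|\le Ce^{C|s|^2}$. For real $y$,
\[
|g(iy)|\le2e^{-(v_0-v_1)y^2/2}.
\]
For real $s>r$, the identity $F(s)=1$ and (\ref{decay}) give
\[
0\le g(s)=e^{s^2v_0/2}\int_{\{v\ge v_2\}}e_s\,d\nu\le e^{Cs-(v_2-v_0)s^2/2}.
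\]
Carlson's theorem \cite[Section 5.8]{Titch} states that a function holomorphic and of exponential type in a half-plane, continuous up to the boundary line and decaying exponentially at both ends of that line, vanishes identically. It applies to $g(\sqrt\zeta)$ in the upper half-plane. But $g(0)\ge1-|\nu|>0$, a contradiction.

\section{Proof of Theorem \ref{T7}}\label{A8}

In Appendix \ref{A1}, replace $[0,\bar s]$ by the one-point compactification of $\R^n$, with $e_\infty=0$ on $\sR$. Only the construction of $Z_1$ has to be changed. Give it the law $(1-\ve)\nu+c\,\delta_{(x_0,KI)}$, where $I$ is the identity matrix and $x_0$ is chosen so that $\E[X_1]=0$. For small $r>0$ and $|s|\le r$,
\[
\E[e_s(Z_1)]\le\E[e^{s^\top X_1}]-ce^{s^\top x_0}\bigl(1-e^{-K|s|^2/2}\bigr)
\le1+C|s|^2-\tfrac c2\bigl(1-e^{-K|s|^2/2}\bigr),
\]
with $C$ independent of $K$ and $r$. Take $r$ with $Cr^2\le c/4$, and then $K$ with $e^{-Kr^2/2}\le1/2$. The right side is convex in $|s|^2$, so it is at most $1$ for $|s|\le r$. For $|s|\ge r$, we have $\E[e_s(Z_1)]\le1-\ve+\exp(|s||x_0|-K|s|^2/2)$, which is at most $1$ if $K$ is large. This proves the analogue of Theorem \ref{T1}.

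Let $B$ be a Brownian motion in $\R^n$, and put $M_t=H_\mu(B_t,tI)$. This martingale is continuous for $t>0$. Since $B_t/t\to0$, we have $\sup_{|s|\ge r}e_s(B_t,tI)\to0$ for each $r>0$. The argument of Appendix \ref{A2} gives $M_{0+}=|\mu|$, $M_\infty=0$ and (\ref{doob}). Hence $W(A_\mu)=|\mu|$.

Under the hypotheses of (\ref{uniq}), it follows as in Appendix \ref{A3} that, for some $t>0$, the functions $H_\mu(\cdot,tI)$ and $H_{\mu'}(\cdot,tI)$ agree on a set of positive Lebesgue measure. They are real analytic Laplace transforms on $\R^n$, so $\mu=\mu'$. The remainder of Appendix \ref{A3} applies without change.

\end{document}
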